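# An Exact Threshold for the Bias Floor in Cooperative Learning of Latent Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ agents that learn a shared $p\times p$ transition matrix $A$ from $N$ noisy gradients each. The latent parameters are stationary and Gaussian, and the exploration points are fixed in advance and persistently exciting. The existing error bound for this problem has a bias floor that decreases with neither $m$ nor $N$. We determine when a floor is unavoidable in the worst case over exploration sequences.

Let the measurement matrices have norm at most one and excitation level $a$ on windows of length $k$. If $k=1$ or $a>k/2$, there is no floor. Otherwise the threshold is $\|A-I\|=\sin\omega_*$, where $\omega_*\in(0,\pi/k]$ solves $\sin(k\omega_*)/\sin\omega_*=k-2a$. Given a bound on $\|A-I\|$ below the threshold, a distributed estimator attains the rate $\sqrt{(p+\log m)/(mN)}$, provided $N\gtrsim p+\log m$ and enough consensus rounds are run. Above the threshold, already for two parameters and a scalar decision, an admissible exploration makes two transition matrices indistinguishable for all $m$ and $N$. At the threshold, no estimator beats $(mN)^{-1/4}$. We also give an example in which the stored gradients are almost worthless for tracking unless $A$ is known.

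## 1. Introduction

Forecasting is what allows an online optimizer to keep following a moving minimizer after its measurements stop. When the cost depends on latent parameters, the forecast requires a model of their dynamics, and this model must be learned from gradients. Tripathi and Raissi (2026, Theorem 2) bound the error of a network that learns such a model cooperatively. Their bound consists of a sampling term, a heterogeneity term, and a bias floor
$$C_B\Big(k\|A-I\|+\sqrt{k\operatorname{tr}\bar Q}\Big),\tag{1}$$
where $k$ is a window length and $\bar Q$ is the average process noise covariance. The floor arises because their estimator treats the parameter as constant within a window. It is not clear whether a better estimator can remove it, since their persistence-of-excitation condition makes no reference to $A$.

In this paper we answer this question for stationary parameters and deterministic exploration. We show that persistent excitation has a Nyquist frequency $\omega_*$, and we compute it exactly from the constants in the excitation condition. For slower dynamics, we give a distributed estimator whose error has neither a floor nor a heterogeneity term. For faster dynamics, we give an admissible exploration sequence under which every estimator has a floor, even one that sees all the data. The upper bound holds in all dimensions. The lower bound holds for two parameters and a scalar decision, and in higher dimensions under a counting condition.

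**Related work.** The floor (1) also appears in the single-agent analysis of Tripathi, Pasqualetti, and Raissi (2026, Lemma III.3). Neither paper gives a lower bound. Sufficient conditions for identifying regressions with stochastically varying coefficients go back to Cooley and Wall (1975) and Pagan (1980). Finite-sample guarantees without a floor are known for random measurement matrices, such as Gaussian regressors (Jadbabaie et al., 2021) and randomly missing coordinates (Dalle and De Castro, 2022; Ruwanpathirana et al., 2026). In contrast, we allow every deterministic sequence that is persistently exciting. Our estimator for $k=1$ or $a>k/2$ is the covariance method of Jadbabaie et al. (2021), combined with the moment averaging of Tripathi and Raissi (2026).

Aliasing is a classical obstacle to identifying sampled systems (Phillips, 1973; Hansen and Sargent, 1983), and our example uses the familiar image frequency of a sinusoidal mixer. Wang et al. (2011) give a critical sampling density for observing a known system. Lemma 1 below adapts the large sieve argument of Donoho and Logan (1992) to matrix weights. To our knowledge, the exact threshold and an estimator that works up to it are new.

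In what follows, $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. We write $\mathrm i$ for the imaginary unit and $\operatorname{Rot}(\phi)$ for the planar rotation by $\phi$.

## 2. Problem setup

We use the model of Tripathi and Raissi (2026). Agent $i\in\{1,\dots,m\}$ has the cost $f_i^0(x)+g_i(x)^\top\theta_i(t)$, where $x\in\mathbb R^n$, $\theta_i(t)\in\mathbb R^p$, and $f_i^0,g_i$ are known. A minimizer of the total cost is denoted by $x^*(t)$.

**Data collection:** For $t=0,\dots,N-1$, agent $i$ queries a noisy gradient at a point $x_i^{\rm e}(t)$ and subtracts $\nabla f_i^0$. It stores $y_i(t)$, where
$$y_i(t)=C_{i,t}\theta_i(t)+v_i(t),\qquad \theta_i(t+1)=A\theta_i(t)+w_i(t).\tag{2}$$
Here $C_{i,t}:=C_i(x_i^{\rm e}(t))$ and $C_i:=\partial g_i^\top/\partial x$. The initial states and the noises $w_i(t)\sim\mathcal N(0,Q_i)$ and $v_i(t)\sim\mathcal N(0,R_i)$ are independent. Agent $i$ knows $R_i\succ0$, but not $A$ or $Q_i$. We assume the following.

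- **(H1)** $\sup_x\|C_i(x)\|\le1$. The exploration points are deterministic and bounded, and for some $a>0$,
$$\textstyle\sum_{j=0}^{k-1}C_{i,t+j}^\top C_{i,t+j}\succeq aI\qquad\text{for all }i\text{ and }0\le t\le N-k.$$
- **(H2)** Each $\theta_i$ is stationary with law $\mathcal N(0,\Sigma_i)$. For some $\kappa\ge1$, we have $\Sigma_i\succeq\kappa^{-1}I$, $\sum_{h\ge0}\|A^h\Sigma_i\|\le\kappa$, and $R_i\preceq\kappa I$.
- **(H3)** The consensus matrix $W$ is symmetric and doubly stochastic, and $\sigma:=\|W-\mathbf 1\mathbf 1^\top/m\|<1$.

Assumption (H1) is the excitation condition (A3) of Tripathi and Raissi after rescaling. In their notation, $k=k_0$ and $a=\alpha_0/\Gamma^2$. Every stationary instance of their stability and controllability assumption (A2) satisfies (H2) for some $\kappa$.

We call the excitation *strong* if $k=1$ or $a>k/2$, and *weak* otherwise. For $k\ge2$, the function
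$$S(\omega):=\sum_{j=0}^{k-1}\sin^2\Big(\big(j-\tfrac{k-1}2\big)\omega\Big)=\frac12\Big(k-\frac{\sin k\omega}{\sin\omega}\Big)$$
increases strictly from $0$ to $k/2$ on $[0,\pi/k]$. Under weak excitation we define
$$S(\omega_*)=a,\qquad\omega_*\in(0,\pi/k],\qquad\epsilon_*:=\sin\omega_*.\tag{3}$$
Since $2s/\pi\le\sin s\le s$ on $[0,\pi/2]$, the frequency $\omega_*$ lies between $\sqrt{12a/(k^3-k)}$ and $\pi/2$ times this value.

## 3. Cooperative identification without a floor

The estimator forms local moments, corrects their bias, and averages them over the network. We omit the agent index in the first two steps. Let $G_t:=C_t^\top C_t$ and
$$Y_{t,h}:=y(t+h)y(t)^\top-\mathbb I_{\{h=0\}}R,\qquad\text{so that}\qquad\mathbb E\,Y_{t,h}=C_{t+h}A^h\Sigma C_t^\top.\tag{4}$$
The estimator uses the lags $0\le h<\ell$ and the times $0\le t<T$, where $T$ is the largest multiple of $k$ with $T\le N-\ell+1$. Throughout, $j\in\{0,1\}$.

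**Step 1** (Local moments): Under strong excitation, take $\ell=2$ and
$$Z_j:=\mathcal T_j^{-1}\Big(\frac1T\sum_{t<T}C_{t+j}^\top Y_{t,j}C_t\Big),\qquad\mathcal T_j(Z):=\frac1T\sum_{t<T}G_{t+j}ZG_t.\tag{5}$$

Under weak excitation, the agents know $k$, $a$, $\kappa$, and a bound $\|A-I\|\le\epsilon$ with $0<\epsilon<\epsilon_*$. Set
$$d:=\frac{\epsilon_*-\epsilon}{2},\qquad\beta:=\frac1{96\kappa^2},\qquad\eta:=\frac{\beta ad^2}{k}.$$
Apply Lemma 2 below to the disc $|z-1|\le\epsilon+d$ and the window starting at $t$. It gives a length $\ell$ and filters $L^t_{j,h}$. With $V_t:=C_t\big(\frac1T\sum_{s<T}G_s\big)^{-1}$, the moments are
$$\hat M_j:=\frac1T\sum_{t<T}\sum_{h<\ell}L^t_{j,h}Y_{t,h}V_t.\tag{6}$$

**Step 2** (Bias correction): This step is needed only under weak excitation. For a candidate $X$ with $\|X-I\|\le\epsilon$, define
$$B_{j,t}(X):=\sum_{h<\ell}L^t_{j,h}C_{t+h}X^h-X^j,\qquad\mathcal B_j^X(Z):=\frac1T\sum_{t<T}B_{j,t}(X)\,Z\,C_t^\top V_t.$$
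By (4), $\mathbb E\hat M_j=A^j\Sigma+\mathcal B_j^A(\Sigma)$. The corrected moments are
$$Z_0(X):=(\mathrm{Id}+\mathcal B_0^X)^{-1}(\hat M_0),\qquad Z_1(X):=\hat M_1-\mathcal B_1^X\big(Z_0(X)\big).\tag{7}$$
At $X=A$ they are unbiased for $\Sigma$ and $A\Sigma$.

**Step 3** (Network averaging): Starting from $\hat A_0^{(i)}=I$, each iteration runs $\tau$ consensus rounds on two $p\times p$ matrices:
$$\bar Z_j^{(i)}:=\sum_{l=1}^m(W^\tau)_{il}\,Z_{j,l}\big(\hat A_r^{(l)}\big),\qquad\hat A_{r+1}^{(i)}:=\Pi\Big(\bar Z_1^{(i)}\big(\bar Z_0^{(i)}\big)^{-1}\Big).\tag{8}$$
The map $\Pi(X):=I+(X-I)\min\{1,\epsilon/\|X-I\|\}$ retracts onto the ball $\|X-I\|\le\epsilon$. If $\bar Z_0^{(i)}$ is singular, the iterate is left unchanged. Under strong excitation, the agents run (8) once with the moments (5) and omit $\Pi$.

## 4. Main results

We first bound the error of this estimator, and then show that its range of validity cannot be enlarged. The proofs are collected in the supplementary material.

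### 4.1 Reconstruction and identification below the threshold

A sequence that the measurements barely see must have energy at high frequencies. The first lemma makes this precise for every cutoff below $\omega_*$.

**Lemma 1 (Sampling inequality).** *Let the excitation be weak, $0<\omega<\omega_*$, and $\ell\ge k$. Let $C_0,\dots,C_{\ell-1}$ satisfy the matrix inequalities of (H1). For $u_0,\dots,u_{\ell-1}\in\mathbb C^p$ and $\hat u(\xi):=\sum_hu_he^{-\mathrm ih\xi}$,*
$$\gamma\sum_h\|u_h\|^2\le\underbrace{\sum_h\|C_hu_h\|^2}_{\text{measured energy}}+\underbrace{\frac1{2\pi}\int_{\omega\le|\xi|\le\pi}\|\hat u(\xi)\|^2d\xi}_{\text{high-frequency energy}},\qquad\gamma:=\frac{(a-S(\omega))^2}{8k^2}.$$

This yields filters that reconstruct all slow modes at once, without knowledge of $A$.

**Lemma 2 (Window filters).** *Let the excitation be weak, let $\mathcal D$ be a compact subset of $\{z\ne0:|\arg z|<\omega_*\}$, and let $\eta>0$. There are $\ell\ge k$ and $K$, depending only on $(k,a,\mathcal D,\eta)$, with the following property. For all $C_0,\dots,C_{\ell-1}$ as in Lemma 1, there are $L_{j,h}\in\mathbb R^{p\times n}$ with $\|L_{j,h}\|\le K$ and*
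$$\Big\|\sum_{h<\ell}L_{j,h}C_hz^h-z^jI\Big\|\le\eta\qquad\text{for all }z\in\mathcal D,\ j\in\{0,1\}.$$

The disc in Step 1 is admissible because $|\arg z|\le\arcsin(\epsilon+d)<\omega_*$ on it.

**Theorem 3 (Identification error).** *Let (H1)–(H3) hold. Suppose that the excitation is strong, or that it is weak and $\|A-I\|\le\epsilon<\epsilon_*$. There are constants $c_0,c_1$, depending only on $(k,a,\kappa)$ and, in the weak case, on $\epsilon$, such that the following holds. Let $\delta\in(0,1/2]$, $\Lambda:=p+\log(m/\delta)$, and $N\ge c_0\Lambda$. With probability at least $1-\delta$, for all agents $i$ and all $r\ge1$,*
$$\big\|\hat A_r^{(i)}-A\big\|\le\underbrace{c_1\big(m^{-1/2}+\sigma^\tau\big)\sqrt{\Lambda/N}}_{\text{sampling and consensus}}+\underbrace{2^{-r}}_{\text{iteration}}.\tag{9}$$
*Under strong excitation, $r=1$ and the last term is absent.*

The bound has no floor and no heterogeneity term, and its constants do not depend on $n$ or $p$. The price under weak excitation is $r=O(\log(mN))$ consensus phases instead of one. We have not optimized the constants, and they can be very large.

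Identifiability itself depends only on the frequencies of $A$, and needs no norm bound.

**Corollary 4 (Nyquist frequency).** *Let one agent use an infinite exploration sequence satisfying (H1) with weak excitation. Consider the models satisfying (H2), for any $\kappa$, in which all eigenvalues of $A$ are nonzero and satisfy $|\arg\lambda|<\omega_*$. Within this class, the law of the data determines $A$.*

### 4.2 Lower bounds at and above the threshold

For $n=1$, $p=2$, and $\rho\in(0,1)$, give every agent
$$g(x)=\begin{bmatrix}\sin x\\-\cos x\end{bmatrix},\quad x^{\rm e}(t)=\omega_*t\bmod2\pi,\quad A_\nu=\rho\operatorname{Rot}(\omega_*+\nu),\quad Q=(1-\rho^2)I.\tag{10}$$
Then $\Sigma=I$, the exploration satisfies (H1), and
$$\mathbb E[y(t+h)y(t)]=\rho^{|h|}\cos(\nu h)+\mathbb I_{\{h=0\}}R.\tag{11}$$
This covariance is even in $\nu$, so the data cannot distinguish $A_\nu$ from $A_{-\nu}$. Taking $\nu$ small shows that the angle in Corollary 4 cannot be increased.

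**Theorem 5 (Lower bound).** *Let the excitation be weak, $\epsilon\in(0,1)$, and $\varphi:=\arcsin\epsilon$. Suppose that*
$$p\ge2\qquad\text{and}\qquad\lceil a\rceil(p-2)\le k(n-1).\tag{12}$$
*There are a smooth $g$ and an exploration sequence satisfying (H1) with the following property. For all $m,N$ and every estimator $\hat A$ based on the data of all agents, there is a model with $\|A-I\|\le\epsilon$ such that $\mathbb P(\|\hat A-A\|\ge\Delta)\ge3/8$, where*
$$\Delta:=\begin{cases}\cos\varphi\,\sin(\varphi-\omega_*),&\epsilon>\epsilon_*,\\[4pt] c(\epsilon)\min\Big\{(mN)^{-1/4},\ \dfrac{(mN)^{-1/2}}{\omega_*-\varphi}\Big\},&\epsilon\le\epsilon_*.\end{cases}\tag{13}$$
*Here $c(\cdot)$ is positive and continuous, and $1/0:=\infty$. The model has $Q_i=\epsilon^2I$, $\Sigma_i=I$, and $R_i=I$, which may all be revealed to the estimator. It has an invertible $A$ and satisfies (H2) with $\kappa=2/\epsilon^2$.*

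Condition (12) holds whenever $p=2$. For large $n$ and $p$ it is close to the condition $ap\le kn$, which (H1) forces by taking traces.

Theorems 3 and 5 give three regimes.

- **Below the threshold,** the rate in $m$ and $N$ is $(mN)^{-1/2}$, up to a factor $\sqrt{\log m}$.
- **At the threshold,** this rate is impossible, and no estimator beats $(mN)^{-1/4}$.
- **Above the threshold,** there is a floor. The guess $\hat A=I$ has error at most $\epsilon$, and $\Delta/\epsilon\to1$ when $\epsilon_*\ll\epsilon\ll1$. In that range, no amount of data improves on this guess to leading order.

The threshold also jumps. It equals $\sin(\pi/k)$ at $a=k/2$ and disappears for every $a>k/2$.

### 4.3 Tracking

The ambiguity in (11) carries over to the decision. Take $n=1$, $p=2$, and the local costs
$$f_i(x,\theta)=\tfrac\mu2x^2+\theta_1\sin x-\theta_2\cos x.\tag{14}$$
They are smooth and $\mu/2$-strongly convex when $\|\theta\|\le\mu/2$, an event of probability $1-e^{-\mu^2/8}$ when $\Sigma=I$. The decision $x=0$ ignores the data and has error $\mathbb E|x^*(t)|$.

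**Theorem 6 (Tracking lower bound).** *Let the excitation be weak and $\epsilon>2\sin(\omega_*/2)$. Fix an integer $H\ge0$ and $\zeta\in(0,1)$. There are $\mu>0$ and two models with $\|A_\pm-I\|\le\epsilon$, satisfying (H2) for some $\kappa$, with the following property. For all $m$ and $N\ge k$, there is an exploration sequence satisfying (H1) such that, at time $t=N+H$:*

1. *Every decision $x$ computed from the stored data of all agents has $\mathbb E|x-x^*(t)|\ge(1-\zeta)\,\mathbb E|x^*(t)|$ in at least one of the two models.*
2. *If $A$ is known, a decision computed from the same data has $\mathbb E|x-x^*(t)|\le\zeta\,\mathbb E|x^*(t)|$ in both models.*

Part 1 covers the predicted minimizer of Tripathi and Raissi (2026), which is a function of the stored data. It does not cover methods that also learn from gradients queried at other points.

## 5. Case studies

### 5.1 Values of the threshold

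Both experiments of Tripathi and Raissi (2026) have $k=1$. In stationarity, Theorem 3 therefore removes the floor for these systems.

For $k=2$ and $a\le1$, equation (3) gives $\epsilon_*=\sqrt{a(2-a)}$. For $k=10$ and $a=1$, it gives $\epsilon_*\approx0.113$. In the latter case, the bound $\|A-I\|\le0.1$ allows consistent estimation under every admissible exploration. The bound $\|A-I\|\le0.2$ leaves a worst-case floor of at least $0.085$.

### 5.2 A nearly constant parameter and its mirror image

Theorem 2 of Tripathi and Raissi (2026) also assumes that
$$\|\bar M_0-A^k\bar\Sigma\|\le\tfrac12\sigma_{\min}(A^k\bar\Sigma).$$
Here $\bar\Sigma$ is the average of the $\Sigma_i$, and $\bar M_0$ is the mean product of their window estimates on two adjacent disjoint windows. This extra assumption does not exclude the floor.

In (10), the indistinguishable pair $\nu=\mp\omega_*$ is $\rho I$ and $\rho\operatorname{Rot}(2\omega_*)$. Under $\rho I$, we have $\mathbb E[y(t)y(s)]=\rho^{|t-s|}C_tC_s^\top$ for $t\ne s$. The window gains are left inverses of the stacked measurement matrices, so $\bar M_0\to I$ as $\rho\to1$. By (11), $\bar M_0$ is the same in both models. The left side of the assumption therefore tends to $0$ in one model and to $2|\sin k\omega_*|$ in the other, while the right side tends to $1/2$. Both models satisfy the assumption if $k\omega_*<1/4$ and $\rho$ is close to one.

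## 6. Conclusion

We computed the threshold at which persistent excitation stops guaranteeing that shared latent dynamics can be learned. The lower bounds concern the worst admissible exploration, and a better choice of exploration may avoid them. We have not determined the exact rate at $\epsilon=\epsilon_*$, the exact height of the floor just above it, or the threshold in dimensions that violate (12).

## References

T. F. Cooley and K. D. Wall. On the identification of time varying structures. NBER Working Paper 85, 1975.

G. Dalle and Y. De Castro. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327, 2022.

D. L. Donoho and B. F. Logan. Signal recovery and the large sieve. *SIAM Journal on Applied Mathematics*, 52(2):577–591, 1992.

L. P. Hansen and T. J. Sargent. The dimensionality of the aliasing problem in models with rational spectral densities. *Econometrica*, 51(2):377–387, 1983.

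A. Jadbabaie, H. Mania, D. Shah, and S. Sra. Time varying regression with hidden linear dynamics. arXiv:2112.14862, 2021.

A. Pagan. Some identification and estimation results for regression models with stochastically varying coefficients. *Journal of Econometrics*, 13(3):341–363, 1980.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1(4):351–362, 1973.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18(82):1–9, 2013.

W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang. Learning structured linear dynamical systems from missing observations. arXiv:2610.11869, 2026.

S. Tripathi, F. Pasqualetti, and M. Raissi. Online optimization with unknown time-varying parameters using noisy gradient measurements. arXiv:2605.22251, 2026.

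S. Tripathi and M. Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953, 2026.

L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu. State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Transactions on Automatic Control*, 56(11), 2011.

## Appendix A. Supplementary material

### Proof of Lemma 1:

For $h\notin\{0,\dots,\ell-1\}$, set $u_h=0$ and $G_h=I$. Any $k$ consecutive integers meet $\{0,\dots,\ell-1\}$ in a subset of a full window. Since $0\preceq G_h\preceq I$,
$$\sum_{j<k}(I-G_{s+j})^2\preceq\sum_{j<k}(I-G_{s+j})\preceq(k-a)I\qquad\text{for all }s\in\mathbb Z.\tag{S1}$$
Let $E^2$ and $O^2$ be the measured and high-frequency energies. Define
$$j':=j-\tfrac{k-1}2,\qquad q_j:=\cos(j'\omega),\qquad\lambda:=\sum_{j<k}q_j^2=k-S(\omega),\qquad\tilde u_s:=\sum_{j<k}q_ju_{s+j}.$$
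Norms of sequences below are $\ell^2$ norms.

*(i) Lower bound:* For $|\xi|\le\omega$, we have $\cos(j'\xi)\ge\cos(j'\omega)\ge0$. By the symmetry of the weights,
$$\Big|\sum_jq_je^{\mathrm ij\xi}\Big|=\sum_j\cos(j'\omega)\cos(j'\xi)\ge\lambda.$$
Parseval's identity gives $\|\tilde u\|\ge\lambda(\|u\|^2-O^2)^{1/2}\ge\lambda(\|u\|-O)$.

*(ii) Upper bound:* Write
$$\tilde u_s=\sum_j(I-G_{s+j})q_ju_{s+j}+\sum_jG_{s+j}^{1/2}\,q_jG_{s+j}^{1/2}u_{s+j}.$$
The block row $[I-G_{s+j}]_{j<k}$ has norm at most $\sqrt{k-a}$ by (S1). The block row $[G_{s+j}^{1/2}]_{j<k}$ has norm at most $\sqrt k$. Taking $\ell^2$ norms over $s$ gives
$$\|\tilde u\|\le\sqrt{\lambda(k-a)}\,\|u\|+\sqrt{\lambda k}\,E.$$

*(iii) Conclusion:* The two bounds and $\lambda\le k$ give $(\sqrt\lambda-\sqrt{k-a})\|u\|\le\sqrt k\,(E+O)$. The factor on the left is at least $(a-S(\omega))/(2\sqrt k)>0$. Squaring and using $(E+O)^2\le2(E^2+O^2)$ proves the lemma. ∎

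### Proof of Lemma 2:

*(i) A polynomial weight:* Choose $0<\omega'<\omega<\omega_*$ and $0<r_1<r_2$ such that $r_1\le|z|\le r_2$ and $|\arg z|\le\omega'$ on $\mathcal D$. Let $\gamma$ be as in Lemma 1, and let
$$\mathcal K:=\{s\in\mathbb C:r_1\le|s|\le r_2,\ \omega-\omega'\le|\arg s|\le\pi\}.$$
Then $ze^{-\mathrm i\xi}\in\mathcal K$ whenever $z\in\mathcal D$ and $\omega\le|\xi|\le\pi$.

Runge's theorem (Rudin, 1987, Chapter 13) states that a function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set. The set $\mathcal K$ has connected complement and omits $0$. Approximating $-(1+s)/s^2$ by a polynomial $\Psi$, we obtain
$$\Phi(s):=1+s+s^2\Psi(s)=\sum_h\phi_hs^h,\qquad\phi_0=\phi_1=1,\qquad|\Phi|\le\gamma\eta\ \text{ on }\mathcal K.$$
As $\mathcal K$ is symmetric under conjugation, we may replace the coefficients by their real parts. Set $\ell:=\max\{k,\deg\Phi+1\}$.

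*(ii) The filters:* Let $\mathbf C:=\operatorname{blkdiag}(C_0,\dots,C_{\ell-1})$. Let $\mathbf P$ be the real symmetric matrix whose quadratic form is the high-frequency energy, so that $0\preceq\mathbf P\preceq I$. By Lemma 1, $\mathbf F:=\mathbf C^\top\mathbf C+\mathbf P\succeq\gamma I$. Define
$$L_{j,h}:=\phi_h\,[\mathbf F^{-1}]_{jh}\,C_h^\top,\qquad K:=\max_h|\phi_h|/\gamma,$$
where $[\cdot]_{jh}$ denotes a $p\times p$ block, indexed from zero.

*(iii) Accuracy:* For $z\in\mathcal D$ and a unit vector $e\in\mathbb C^p$, take $u_h:=\phi_hz^he$. Then $\hat u(\xi)=\Phi(ze^{-\mathrm i\xi})e$, so $\|\mathbf Pu\|\le(u^*\mathbf Pu)^{1/2}\le\gamma\eta$. Hence
$$\|u-\mathbf F^{-1}\mathbf C^\top\mathbf Cu\|=\|\mathbf F^{-1}\mathbf Pu\|\le\eta.$$
For $j\in\{0,1\}$, block $j$ of the vector on the left is $z^je-\sum_hL_{j,h}C_hz^he$. ∎

### Proof of Theorem 3:

We take $c_0$ large enough that $T\ge N/2$.

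*(i) Moments under strong excitation:* The operator $\mathcal T_j$ is self-adjoint for the Frobenius inner product, with matrix $\frac1T\sum_tG_t\otimes G_{t+j}$. If $k=1$, it is at least $a^2I$. In general, $(I-G_t)\otimes(I-G_{t+j})\succeq0$, so
$$\frac1T\sum_tG_t\otimes G_{t+j}\succeq\frac1T\sum_t\big(G_t\otimes I+I\otimes G_{t+j}-I\big)\succeq\Big(\frac{2a}k-1\Big)I.$$
Thus $\|\mathcal T_j^{-1}\|$ is bounded in terms of $(k,a)$. By (4), $\mathbb EZ_j=A^j\Sigma$. We write $Z_j(A):=Z_j$ in this case.

*(ii) Moments under weak excitation:* Let $E_{j,t}(z):=\sum_hL^t_{j,h}C_{t+h}z^h-z^jI$. For $\|X-I\|\le\epsilon$, Cauchy's formula gives
$$B_{j,t}(X)=\frac1{2\pi\mathrm i}\oint_{|z-1|=\epsilon+d}E_{j,t}(z)(zI-X)^{-1}dz.\tag{S2}$$
The contour has radius less than one. On it, $\|E_{j,t}\|\le\eta$ and $\|(zI-X)^{-1}\|\le1/d$. Using the resolvent identity for the second bound, we get
$$\|B_{j,t}(X)\|\le\eta/d,\qquad\|B_{j,t}(X)-B_{j,t}(A)\|\le\eta\|X-A\|/d^2.$$
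By (H1), $\|V_t\|\le k/a$. As operators on matrices with the spectral norm,
$$\|\mathcal B_j^X\|\le\beta,\qquad\|\mathcal B_j^X-\mathcal B_j^A\|\le\beta\|X-A\|.$$
In particular, the inverse in (7) exists and has norm at most $2$.

Since $\frac1T\sum_tC_t^\top V_t=I$, equation (4) gives $\mathbb E\hat M_j=A^j\Sigma+\mathcal B_j^A(\Sigma)$. Hence $\mathbb EZ_j(A)=A^j\Sigma$. Moreover,
$$\begin{aligned}Z_0(X)-Z_0(A)&=(\mathrm{Id}+\mathcal B_0^X)^{-1}(\mathcal B_0^A-\mathcal B_0^X)Z_0(A),\\ Z_1(X)-Z_1(A)&=-\mathcal B_1^X\big(Z_0(X)-Z_0(A)\big)-(\mathcal B_1^X-\mathcal B_1^A)Z_0(A).\end{aligned}$$
Therefore
$$\|Z_j(X)-Z_j(A)\|\le2\beta\,\|Z_0(A)\|\,\|X-A\|.\tag{S3}$$

*(iii) Concentration at the true matrix:* In both cases,
$$Z_{j,l}(A)=\frac1T\sum_{t<T}\sum_{h<\ell}\mathcal L_{l,t,h}(Y_{l,t,h})$$
for deterministic linear maps with $\|\mathcal L_{l,t,h}(Y)\|\le K'\|Y\|_F$. We can take $K'=\max_{j,l}\|\mathcal T_{j,l}^{-1}\|$ in the strong case and $K'=2Kk/a$ in the weak case. For unit vectors $e,e'$, it follows that $e^\top\mathcal L_{l,t,h}(Y)e'=\langle U_{l,t,h},Y\rangle$ with $\|U_{l,t,h}\|_F\le K'$.

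Let $\mathbf y$ stack all the data, and fix $b\in\mathbb R^m$. Then
$$\Xi:=e^\top\sum_lb_l\big(Z_{j,l}(A)-A^j\Sigma_l\big)e'=\mathbf y^\top\mathbf U\mathbf y-\mathbb E[\mathbf y^\top\mathbf U\mathbf y],$$
where $\mathbf U$ has the block $b_lU_{l,t,h}/T$ in position $((l,t+h),(l,t))$. It has at most $\ell$ nonzero block diagonals, so
$$\|\mathbf U\|_F\le K'\|b\|\sqrt{\ell/T},\qquad\|\mathbf U\|\le K'\|b\|\ell/T.$$
By (H2) and block row sums, the covariance of $\mathbf y$ has norm at most $3\kappa$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives, for an absolute constant $c>0$,
$$\mathbb P(|\Xi|>s)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\kappa^2\|\mathbf U\|_F^2},\ \frac s{\kappa\|\mathbf U\|}\Big\}\Big).$$
For $N\ge c_0\Lambda$, this is at most $2e^{-7\Lambda}$ when $s=\frac12c_2\|b\|\sqrt{\Lambda/N}$ and $c_2$ is a sufficiently large constant depending on $(K',\ell,\kappa)$.

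Let $e,e'$ range over a $1/4$-net of the unit sphere with at most $9^p$ points. The norm of a matrix is at most twice the maximum of its bilinear form on this net. Let $b$ range over the $m$ coordinate vectors and the $m$ rows of $W^\tau$, and let $j\in\{0,1\}$. Since $8m\,9^{2p}e^{-7\Lambda}\le\delta$, with probability at least $1-\delta$ we have
$$\Big\|\sum_lb_l\big(Z_{j,l}(A)-A^j\Sigma_l\big)\Big\|\le c_2\|b\|\sqrt{\Lambda/N}\tag{S4}$$
for all these $b$ and $j$. We work on this event, and enlarge $c_0$ so that $c_2\sqrt{\Lambda/N}\le1/(4\kappa)$.

*(iv) Consensus:* Each row of $W^\tau$ is a probability vector of norm at most $m^{-1/2}+\sigma^\tau$. For these rows, the right side of (S4) is at most
$$\psi:=\min\Big\{\frac1{4\kappa},\ c_2\big(m^{-1/2}+\sigma^\tau\big)\sqrt{\Lambda/N}\Big\}.$$
Also, $\bar\Sigma^{(i)}:=\sum_l(W^\tau)_{il}\Sigma_l\succeq\kappa^{-1}I$.

In the strong case, this gives $\|(\bar Z_0^{(i)})^{-1}\|\le2\kappa$. By (H2), $\|A\|\le\kappa^2$. Hence
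$$\|\hat A_1^{(i)}-A\|\le2\kappa\big\|\bar Z_1^{(i)}-A\bar Z_0^{(i)}\big\|\le2\kappa(1+\kappa^2)\psi,$$
which proves the theorem in that case.

*(v) Contraction:* In the weak case, let $D_r:=\max_l\|\hat A_r^{(l)}-A\|\le2$. The coordinate vectors in (S4) give $\|Z_{0,l}(A)\|\le2\kappa$. By (S3), (S4), and the choice of $\beta$,
$$\big\|\bar Z_j^{(i)}-A^j\bar\Sigma^{(i)}\big\|\le\psi+\frac{D_r}{24\kappa}\le\frac1{3\kappa}.$$
Thus $\|(\bar Z_0^{(i)})^{-1}\|\le2\kappa$. Since $\|A\|\le2$,
$$\big\|\bar Z_1^{(i)}(\bar Z_0^{(i)})^{-1}-A\big\|\le6\kappa\Big(\psi+\frac{D_r}{24\kappa}\Big).$$
The retraction at most doubles the error, because $\|\Pi(X)-X\|=\max\{\|X-I\|-\epsilon,0\}\le\|X-A\|$. Hence $D_{r+1}\le12\kappa\psi+D_r/2$. With $D_0\le1$, we get $D_r\le24\kappa\psi+2^{-r}$, which is (9). ∎

### Proof of Corollary 4:

Let $(A,\Sigma)$ and $(A',\Sigma')$ give the same law. Choose a closed annular sector $\mathcal D$ that is admissible in Lemma 2 and contains both spectra in its interior. Formula (S2), with the contour $\partial\mathcal D$, shows that
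$$\sum_hL^t_{j,h}\,\mathbb EY_{t,h}=A^j\Sigma C_t^\top+O(\eta).$$
The same holds for $(A',\Sigma')$, with the same left side. The implied constants do not depend on $\eta$. Letting $\eta\to0$ gives $(A^j\Sigma-A'^j\Sigma')C_t^\top=0$ for all $t$ and $j\in\{0,1\}$. By (H1), $\Sigma=\Sigma'$ and $A\Sigma=A'\Sigma'$, so $A=A'$. ∎

### Proof of Theorem 5:

We first take $n=1$ and $p=2$, and use (10) with $\rho=\cos\varphi$ and $R=1$.

*(i) Admissibility:* We have $C(x)=(\cos x,\sin x)$, which has norm one. For a unit vector at angle $\alpha$, the excitation on a window is
$$\sum_{j<k}\cos^2\big(\omega_*(t+j)-\alpha\big)=\frac k2+\frac{\sin k\omega_*}{2\sin\omega_*}\cos\big((2t+k-1)\omega_*-2\alpha\big)\ge S(\omega_*)=a.$$
For $|\phi|\le\varphi$,
$$\|\rho\operatorname{Rot}(\phi)-I\|^2=\rho^2-2\rho\cos\phi+1\le1-\rho^2=\epsilon^2.$$
So $\|A_\nu-I\|\le\epsilon$ whenever $|\omega_*+\nu|\le\varphi$. Assumption (H2) holds because $\sum_h\rho^h=(1+\rho)/\epsilon^2\le2/\epsilon^2$.

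*(ii) Law of the data:* Identify $\mathbb R^2$ with $\mathbb C$. Then $C_t\theta=\operatorname{Re}(e^{-\mathrm i\omega_*t}\theta)$, and for $h\ge0$,
$$C_{t+h}A_\nu^hC_t^\top=\operatorname{Re}\big(e^{-\mathrm i\omega_*(t+h)}\rho^he^{\mathrm i(\omega_*+\nu)h}e^{\mathrm i\omega_*t}\big)=\rho^h\cos(\nu h).$$
This proves (11). The data are centered Gaussian and independent across agents, so (11) determines their law.

Suppose two admissible matrices are at distance at least $2\Delta$, and their data laws are at total variation distance at most $1/4$. The events $\{\|\hat A-A\|<\Delta\}$ for the two matrices are disjoint. Hence one of the two failure probabilities is at least $3/8$. It remains to exhibit such pairs.

*(iii) Above the threshold:* Take $\nu=\pm(\varphi-\omega_*)$. The angles $\varphi$ and $2\omega_*-\varphi$ are admissible, and the laws coincide. The two matrices are at distance $2\rho\sin(\varphi-\omega_*)$.

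*(iv) At or below the threshold:* Let $\chi:=\omega_*-\varphi\ge0$, and take $\nu_0=-\chi$ and $\nu_1=-\chi-s$ with $0<s\le\varphi$. Both are admissible, and the matrices are at distance $2\rho\sin(s/2)\ge2\rho s/\pi$. Since $|\sin u|\le|u|$,
$$|\cos(\nu_1h)-\cos(\nu_0h)|\le\tfrac12h^2s(2\chi+s).$$
Let $\mathbf K_0,\mathbf K_1\succeq I$ be the two covariance matrices of one agent's data, and let $\Upsilon:=\sum_{h\in\mathbb Z}\rho^{2|h|}h^4$. Then
$$\|\mathbf K_1-\mathbf K_0\|_F^2\le\tfrac14N\Upsilon s^2(2\chi+s)^2.$$

Put $\mathbf K_u:=\mathbf K_0+u(\mathbf K_1-\mathbf K_0)$. The function $u\mapsto\mathrm{KL}(\mathcal N(0,\mathbf K_u)\,\|\,\mathcal N(0,\mathbf K_0))$ and its first derivative vanish at $0$. On $[0,1]$, its second derivative is
$$\tfrac12\operatorname{tr}\big[(\mathbf K_u^{-1}(\mathbf K_1-\mathbf K_0))^2\big]\le\tfrac12\|\mathbf K_1-\mathbf K_0\|_F^2.$$
The divergence between the laws of all the data is therefore at most $mN\Upsilon s^2(2\chi+s)^2/16$. Choose
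$$s:=c'\min\big\{(mN)^{-1/4},\,(mN)^{-1/2}/\chi\big\},\qquad c':=\min\big\{\varphi,\,1,\,1/(3\sqrt\Upsilon)\big\}.$$
Then $s(2\chi+s)\le3c'(mN)^{-1/2}$, and the divergence is at most $1/16$. By Pinsker's inequality, the total variation distance is below $1/4$. This proves (13) with $c(\epsilon)=\rho c'/\pi$.

*(v) Other dimensions:* If $p=2$ and $n>1$, let $g$ depend only on $x_1$. The other measurements are then pure noise.

If $p>2$, then (12) implies $n\ge2$. Take the transition matrix $\operatorname{blkdiag}(A_\nu,\rho I_{p-2})$, and measure the second block with matrices $P_t\in\mathbb R^{(n-1)\times(p-2)}$. Each $P_t$ selects the next $\min\{n-1,p-2\}$ coordinates in cyclic order and has zero rows otherwise. By (12) and $\lceil a\rceil\le k$, every window selects each coordinate at least $\lceil a\rceil$ times. The added measurements are independent of the first block and have the same law under both hypotheses. The preceding bounds are therefore unchanged.

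It remains to realize the $P_t$ as Jacobians. Choose a smooth, compactly supported $\varsigma:[0,\infty)\to\mathbb R$ with $|\varsigma'|\le1$ and $\varsigma(r)=r$ near $0$. The map $b(x):=\varsigma(\|x\|)x/\|x\|$ on $\mathbb R^{n-1}$ is smooth. Its Jacobian has norm at most one and equals $I$ at the origin. For each of the finitely many values $P$ of $P_t$, choose a point $x_P$ so that the functions $b(\cdot-x_P)$ have disjoint supports. Append $\sum_PP^\top b(x'-x_P)$ to $g$, where $x'=(x_2,\dots,x_n)$, and explore at $x'=x_{P_t}$. Then (H1) holds. ∎

### Proof of Theorem 6:

Since $|e^{\mathrm i\omega_*}-1|=2\sin(\omega_*/2)<\epsilon$, we can fix $\nu\in(0,\pi/2)$ such that $A_\pm:=A_{\pm\nu}$ satisfy $\|A_\pm-I\|\le\epsilon$ for all $\rho$ close to one. Take $Q=(1-\rho^2)I$ and $R=1-\rho^2$. Let $t=N+H$, and explore at time $s$ at the angle
$$\alpha_s:=\omega_*(s-t)+\pi/2\pmod{2\pi}.$$
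Step (i) of the preceding proof shows that (H1) holds for any such phase shift.

*(i) The minimizer:* Let $\vartheta:=\frac1m\sum_i\theta_i(t)$, which has law $\mathcal N(0,I/m)$ in both models. Any global minimizer satisfies
$$\mu x^*+\vartheta_1\cos x^*+\vartheta_2\sin x^*=0.$$
Hence $|x^*|\le\|\vartheta\|/\mu$, and $|\mu x^*+\vartheta_1|\le\|\vartheta\|\,|x^*|\le\|\vartheta\|^2/\mu$. Set $e_0:=\mathbb E|\vartheta_1|/\mu=\mu^{-1}\sqrt{2/(\pi m)}$. Then
$$\mathbb E\big|x^*+\vartheta_1/\mu\big|\le\frac2{m\mu^2}\le\frac{3e_0}\mu,\qquad\text{so}\qquad\big|\,\mathbb E|x^*|-e_0\big|\le\frac{3e_0}\mu.\tag{S5}$$

*(ii) Unknown dynamics:* Let $z_i$ be independent stationary complex processes with multiplier $\rho e^{\mathrm i\nu}$ and noise covariance $Q$. Then
$$\theta_i^+(s):=e^{\mathrm i\alpha_s}z_i(s),\qquad\theta_i^-(s):=e^{\mathrm i\alpha_s}\overline{z_i(s)}$$
follow the models $A_+$ and $A_-$, respectively. With the same measurement noise, both produce the data $\operatorname{Re}z_i(s)+v_i(s)$. Since $\alpha_t=\pi/2$, we have $\vartheta_1^-=-\vartheta_1^+$. Any decision $x$ computed from the data therefore satisfies
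$$\big|x+\vartheta_1^+/\mu\big|+\big|x+\vartheta_1^-/\mu\big|\ge2|\vartheta_1^+|/\mu.$$
By (S5), its expected error is at least $(1-3/\mu)e_0$ in one of the two models.

*(iii) Known dynamics:* Let $\bar y(s):=\frac1m\sum_iy_i(s)$, and let $\mathcal O$ be the matrix with rows $C_{N-2}$ and $C_{N-1}A$. We have $|\det\mathcal O|=\rho\sin\nu$ and $\|\mathcal O\|\le\sqrt2$, so $\|\mathcal O^{-1}\|\le\sqrt2/(\rho\sin\nu)$. Define
$$\hat\vartheta:=A^{H+2}\mathcal O^{-1}\begin{bmatrix}\bar y(N-2)\\\bar y(N-1)\end{bmatrix}.$$
The noise in the two averaged measurements, relative to the average parameter at time $N-2$, has second moment $3(1-\rho^2)/m$. The averaged process noise accumulated over $H+2$ steps has second moment at most $2(H+2)(1-\rho^2)/m$. Thus
$$\mathbb E\|\hat\vartheta-\vartheta\|\le\Big(\frac{\sqrt6}{\rho\sin\nu}+\sqrt{2H+4}\Big)\sqrt{\frac{1-\rho^2}m}.$$
By (S5), the decision $x=-\hat\vartheta_1/\mu$ has expected error at most $(o(1)+3/\mu)e_0$ as $\rho\to1$, uniformly in $m$ and $N$. Taking $\rho$ close to one and $\mu$ large proves both claims. ∎
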